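# A symplectic speed limit and exact rates for the heavy ball system with time scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi:\mathbb R^n\to\mathbb R$ be a convex $C^1$ function with a nonempty bounded set of minimizers. We ask how fast the system
$$\ddot u(t)+\alpha\dot u(t)+\beta(t)\nabla\varphi(u(t))=0$$
can minimize this particular function. For every positive $C^1$ scaling $\beta$, Gromov's non-squeezing theorem gives a lower bound on the largest energy over any ball of initial positions and velocities. The bound depends on $\varphi$ only through the minimal width of its sublevel sets. If $\varphi$ is subanalytic with a unique minimizer, the sublevel set at height $\varepsilon$ has width of order $\varepsilon^\theta$ and diameter of order $\varepsilon^\kappa$. For $\beta(t)=e^{pt}$ and $\alpha,p>0$, we then prove that the exact worst-case order of the values is $e^{-\lambda t}$, where
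$$\lambda=\min\Big\{\frac{p+2\alpha}{1+2\theta},\ \frac{p}{(1-2\kappa)_+}\Big\}.$$
This determines the worst-case rate of Nesterov's equation on each convex polynomial having a minimizer. The explicit discretization obeys a similar speed limit, while the proximal one does not.

## 1 Introduction

Let $H=\mathbb R^n$, and let $\varphi:H\to\mathbb R$ be convex and continuously differentiable, with $\operatorname{Argmin}\varphi\ne\emptyset$. We normalize $\min\varphi=\varphi(0)=0$. Much of the continuous theory of acceleration concerns Nesterov's equation
$$x''(s)+\frac as\,x'(s)+\nabla\varphi(x(s))=0,\qquad s\ge1,\tag{1}$$
whose solutions satisfy $\varphi(x(s))=O(s^{-\min\{2,\,2a/3\}})$, see [17], [3], [4]. Geometry improves this estimate. If $\langle\nabla\varphi(x),x\rangle\ge\gamma_1\varphi(x)$ and $\varphi(x)\ge c\|x\|^{\gamma_2}$ near $0$, Aujol, Dossal and Rondepierre [5] obtain:

(i) the rate $O(s^{-2a\gamma_1/(\gamma_1+2)})$, when $a\le1+2/\gamma_1$ or $\gamma_2=2$;

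(ii) the rate $O(s^{-2\gamma_2/(\gamma_2-2)})$, when $\gamma_1>2$ and $a\ge(\gamma_1+2)/(\gamma_1-2)$.

Another approach starts from the heavy ball system [1] and rescales the gradient:
$$\ddot u(t)+\alpha\dot u(t)+\beta(t)\nabla\varphi(u(t))=0,\qquad t\ge0.\tag{2}$$
Under the condition
$$(H_\beta):\qquad\dot\beta(t)\le\alpha\beta(t),$$
it is proved in [6] that $\varphi(u(t))=O(1/\beta(t))$. Thus $\beta(t)=e^{pt}$, $0<p\le\alpha$, gives a linear rate for every convex function. With an exponential scaling, (1) and (2) differ by a change of time [2].

We ask the converse question. *For a given function $\varphi$, what limits the acceleration that a time scaling can produce, and what is the true exponent of this linear convergence?*

The lower bounds that we know concern a class of functions [12] or specially chosen examples, such as powers [5], quadratic forms [16], or an explicit planar family [11]. A prescribed function in several variables need not have any trajectory that one can compute. We therefore consider a whole ball of initial data at once, and obtain the following results.

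- When $\operatorname{Argmin}\varphi$ is bounded, the minimal width of the sublevel sets imposes a speed limit, for every scaling $\beta$ and with a constant independent of the dimension (Theorem 2.1).
- When $\varphi$ is subanalytic with a unique minimizer, we find the exact worst-case order for every exponential scaling (Theorem 3.1). No flatness condition is assumed, and no logarithmic factor is lost.
- For such functions, and for convex polynomials, this gives the exact worst-case order of (1) for every $a>0$ (Corollary 3.2). The upper bounds can be strictly better than (i) and (ii), and they are attained for each individual function.

Worst cases are taken over initial positions and velocities. The symplectic structure of damped systems is well known, and has been used to design and analyze discretizations, see [8], [13]. To our knowledge, the rigidity theorem of Gromov [10] has not been used before to bound rates of minimization. Section 4 treats the discrete case, and Section 5 contains the geometric lemmas.

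## 2 Lower bounds on the rate of convergence of values

Unless stated otherwise, $\operatorname{Argmin}\varphi$ is bounded, so the sets $K_\varepsilon=\{\varphi\le\varepsilon\}$ are compact. Their minimal width and diameter are
$$w(\varepsilon)=\min_{\|e\|=1}\ \max_{x,y\in K_\varepsilon}\langle x-y,e\rangle,\qquad d(\varepsilon)=\max_{x,y\in K_\varepsilon}\|x-y\|.$$
We write $f\asymp g$ when $f/g$ eventually stays between two positive constants.

Let $\beta:[0,+\infty[\,\to\,]0,+\infty[$ be of class $C^1$. The case of interest is $\alpha>0$, but we allow $\alpha\in\mathbb R$ in order to cover (1) with $a\le1$. Along a solution of (2), set
$$W(t)=\varphi(u(t))+\frac{\|\dot u(t)\|^2}{2\beta(t)},\qquad\Lambda(t)=e^{2\alpha t}\beta(t).$$
Differentiation gives $\frac d{dt}(\beta W)=\dot\beta\,\varphi(u)-\alpha\|\dot u\|^2$. Hence
$$\Big|\frac d{dt}(\beta W)\Big|\le\Big(\frac{|\dot\beta|}\beta+2|\alpha|\Big)\beta W,\tag{3}$$
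$$\Lambda(t)W(t)=\Lambda(0)W(0)+\int_0^t\dot\Lambda(s)\,\varphi(u(s))\,ds.\tag{4}$$
When $\Lambda$ is nondecreasing, (4) says that $W(t)$ is an average of $W(0)$ and the past values of $\varphi$.

By Peano's theorem, (3) and Gronwall's lemma, Cauchy data at any time give a solution on $[0,+\infty[$. By Ascoli's theorem, the solutions starting in a compact subset of $H\times H$ form a compact set for $C^1$ convergence on bounded intervals. Uniqueness is not assumed.

**Theorem 2.1 (Speed limit).** *Let $B\subset H\times H$ be a closed ball of radius $\rho>0$. For every $T\ge0$, there is a solution of (2) with $(u(0),\dot u(0))\in B$ such that*
$$2\,W(T)\,w\big(W(T)\big)^2\ \ge\ \frac{\rho^4}{e^{2\alpha T}\beta(T)}.\tag{5}$$

**Proof.** Let $\varepsilon$ be the maximum of $W(T)$ over the solutions starting in $B$. Choose a unit vector $e$ and $c\in\mathbb R$ such that $|\langle x,e\rangle-c|\le w(\varepsilon)/2$ on $K_\varepsilon$. Take $\ell_1>w(\varepsilon)/2$ and $\ell_2>\sqrt{2\beta(T)\varepsilon}$. Every solution starting in $B$ satisfies
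$$|\langle u(T),e\rangle-c|<\ell_1,\qquad|\langle\dot u(T),e\rangle|<\ell_2.\tag{6}$$

Let $\varphi_j\ge0$ be mollifications of $\varphi$, and let $\beta_j>0$ be smooth functions converging to $\beta$ in $C^1([0,T])$. For large $j$, (6) also holds for all solutions of the regularized system starting in $B$. Otherwise, by (3) and Ascoli's theorem, a sequence of such solutions would converge to a solution of (2) violating (6).

Fix such a $j$ and put $y=e^{\alpha t}\dot u$. In the variables $(u,y)$, the regularized system is Hamiltonian, with Hamiltonian
$$\tfrac12e^{-\alpha t}\|y\|^2+e^{\alpha t}\beta_j(t)\varphi_j(u).$$
Its flow from time $0$ to time $T$ is therefore a smooth symplectic embedding. By (6) and Lemma 5.1,
$$\rho^2\le2\ell_1\ell_2e^{\alpha T}.$$
Letting $\ell_1,\ell_2$ decrease to their lower bounds and squaring, we obtain (5) for a solution with $W(T)=\varepsilon$. ∎

The next statement concerns the values along individual trajectories.

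**Proposition 2.2 (Generic trajectories).** *Suppose that $\nabla\varphi$ is locally Lipschitz, that $w(\varepsilon)=O(\varepsilon^\theta)$ as $\varepsilon\to0$ for some $\theta>0$, and that $\Lambda$ is nondecreasing and unbounded. Then, for initial data outside a meagre subset of $H\times H$,*
$$\limsup_{t\to+\infty}\ \Lambda(t)^\gamma\,\varphi(u(t))=+\infty\qquad\text{for every }\gamma>\frac1{1+2\theta}.$$

**Proof.** Fix $N\in\mathbb N$ and a rational $\gamma\in\,]\frac1{1+2\theta},1[$. The initial data for which $\varphi(u(t))\le N\Lambda(t)^{-\gamma}$ for all $t$ form a closed set. If this set contained a ball $B$, (4) would give $W\le C\Lambda^{-\gamma}$ uniformly on $B$. Then (5) would give $\rho^4\le C'\Lambda(T)^{1-\gamma(1+2\theta)}$ for all large $T$, which is impossible. These countably many closed sets are thus nowhere dense, and the conclusion holds outside their union. ∎

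**Remark 1.** Suppose that $\operatorname{Argmin}\varphi$ has empty interior and that $\varphi\ge c\operatorname{dist}(\cdot,\operatorname{Argmin}\varphi)^r$ near it. Then $w(\varepsilon)=O(\varepsilon^{1/r})$, so a growth condition yields a *lower* bound on the values.

For example, let $\alpha>0$, and let $\beta$ be nondecreasing and satisfy $(H_\beta)$. Then $\Lambda(t)\le\beta(0)e^{3\alpha t}$. For every strongly convex function with locally Lipschitz gradient, the values along a generic trajectory are not $O(e^{-\lambda t})$ for any $\lambda>3\alpha/2$. By contrast, Theorem 3.1 gives $O(e^{-2\alpha t})$ for $\varphi=\|\cdot\|^4$ and $\beta(t)=e^{\alpha t}$.

## 3 Exact rate of convergence of values

We now assume
$$(H_\varphi):\qquad\varphi\text{ is subanalytic, and }\operatorname{Argmin}\varphi\text{ is bounded with empty interior.}$$
Semialgebraic functions and real-analytic functions are subanalytic. By Lemma 5.2, there are exponents $0\le\kappa\le\theta\le1$, with $\theta>0$, such that
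$$w(\varepsilon)\asymp\varepsilon^\theta,\qquad d(\varepsilon)\asymp\varepsilon^\kappa\qquad(\varepsilon\to0).$$
The minimizer is unique exactly when $\kappa>0$. Set
$$\lambda_w=\frac{p+2\alpha}{1+2\theta},\qquad\lambda_d=\frac p{(1-2\kappa)_+},\qquad\lambda=\min\{\lambda_w,\lambda_d\},$$
where $\lambda_d=+\infty$ if $\kappa\ge1/2$.

**Theorem 3.1 (Exact rate).** *Assume $(H_\varphi)$, and let $\beta(t)=e^{pt}$ with $p>0$ and $p+2\alpha>0$.*

*(i) Every solution of (2) satisfies $\varphi(u(t))\le W(t)=O(e^{-\lambda t})$, uniformly for bounded initial data.*

*(ii) If $\lambda_w<\lambda_d$, then $e^{\lambda t}W(t)$ has a limit along every solution. Every closed ball of radius $\rho>0$ in $H\times H$ contains the initial datum of a solution such that*
$$\lim_{t\to+\infty}e^{\lambda t}W(t)\ge c_\varphi\,\rho^{4/(1+2\theta)},\qquad\limsup_{t\to+\infty}e^{\lambda t}\varphi(u(t))>0,$$
*where $c_\varphi>0$ depends only on $\varphi$.*

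*(iii) If $\lambda_d\le\lambda_w$ and the minimizer is unique, some solution satisfies $\varphi(u(t))\asymp e^{-\lambda t}$. If $\nabla\varphi$ is also locally Lipschitz, this holds for a nonempty open set of initial data.*

*In particular, when the minimizer is unique, the estimate $\varphi(u(t))=O(e^{-\lambda t})$ holds for all solutions and cannot be replaced by $o(e^{-\lambda t})$.*

**Proof.** We use the orthonormal coordinates, the weights $\kappa=\theta_1\le\dots\le\theta_n=\theta$, and the matrices
$$\Theta=\operatorname{diag}(\theta_i),\qquad D_\varepsilon=\operatorname{diag}(\varepsilon^{\theta_i})$$
of Lemma 5.2. By Lemma 5.3, there are $b\in H$, $\varepsilon_0\in\,]0,1]$ and $\sigma,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $x\in K_\varepsilon$,
$$|x_i|\le C\varepsilon^{\theta_i},\qquad\varphi(x)-\langle\nabla\varphi(x),\Theta x\rangle\le C\varepsilon^\sigma\big(\varepsilon+\langle\nabla\varphi(x),x-D_\varepsilon b\rangle\big).\tag{7}$$

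*Step 1: $W$ tends to zero.* We have $\dot W=-(\alpha+\frac p2)e^{-pt}\|\dot u\|^2$. Thus $W$ is nonincreasing, $u$ is bounded, $e^{-pt}\|\dot u\|^2$ is integrable, and $e^{-pt}\langle u,\dot u\rangle=O(e^{-pt/2})$. By convexity and (2),
$$\varphi(u)\le\langle\nabla\varphi(u),u\rangle=e^{-pt}\|\dot u\|^2-(p+\alpha)e^{-pt}\langle u,\dot u\rangle-\frac d{dt}\big(e^{-pt}\langle u,\dot u\rangle\big).$$
So $W$ is integrable, and $W(t)=O(1/t)$. All these bounds are uniform for bounded initial data.

*Step 2: the Lyapunov function.* Put $\mu=(\lambda-p)/2$ and $\nu_i=\lambda\theta_i$. The inequalities $\lambda\le\lambda_d$ and $\lambda\le\lambda_w$ say precisely that
$$\mu\le\nu_i\le\alpha-\mu\qquad(1\le i\le n).\tag{8}$$
Define
$$\mathcal E(t)=e^{\lambda t}\varphi(u)+\frac{e^{2\mu t}}2\sum_i\Big[(\dot u_i+\nu_iu_i)^2-\nu_i(\alpha-\nu_i)u_i^2\Big].$$
This modifies the energies of [5], [6] by giving each coordinate its own multiplier. The function $z_i=\dot u_i+\nu_iu_i$ satisfies
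$$\dot u_i=z_i-\nu_iu_i,\qquad\dot z_i=-(\alpha-\nu_i)z_i+\nu_i(\alpha-\nu_i)u_i-e^{pt}\partial_i\varphi(u).$$
Since $2\mu+p=\lambda$, it follows that
$$\begin{aligned}\dot{\mathcal E}={}&\lambda e^{\lambda t}\big(\varphi(u)-\langle\nabla\varphi(u),\Theta u\rangle\big)-e^{2\mu t}\sum_i(\alpha-\mu-\nu_i)z_i^2\\&+e^{2\mu t}\sum_i(\nu_i-\mu)\nu_i(\alpha-\nu_i)u_i^2.\end{aligned}\tag{9}$$

In the rest of this step and in Step 3, constants depend only on $\varphi,\alpha,p$. Set
$$h(t)=W(t)+e^{-\lambda t},\qquad F(t)=e^{\lambda t}h(t)=1+e^{\lambda t}W(t).$$
The function $h$ is decreasing, and $F\ge1$. Whenever $h(t)\le\varepsilon_0$, the identity $e^{\lambda t}=F/h$ and (8) give
$$e^{2\mu t}\|\dot u\|^2\le2F,\qquad e^{2\mu t}h^{2\theta_i}=F^{1-p/\lambda}\,h^{2(\nu_i-\mu)/\lambda}\le F.\tag{10}$$
Moreover, $|\mathcal E-e^{\lambda t}W|\le Ce^{2\mu t}\|u\|(\|\dot u\|+\|u\|)$, and $\|u\|\le Ch^{\theta_1}$ by (7). Hence
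$$|\mathcal E-e^{\lambda t}W|\le CF^{1-p/(2\lambda)}\,h^{(\nu_1-\mu)/\lambda}.\tag{11}$$
The exponent of $F$ is less than $1$. Consequently there is a constant $A$ such that $G=\mathcal E+A$ satisfies
$$\tfrac12F\le G\le CF\qquad\text{whenever }h\le\varepsilon_0.\tag{12}$$

*Step 3: $\mathcal E$ is almost nonincreasing.* Suppose that $\varepsilon:=h(T)\le\varepsilon_0$, and put $\bar x=D_\varepsilon b$. On $[T,T+1]$ we have $W\le\varepsilon$, so $u\in K_\varepsilon$. By (7) and (10), on this interval,
$$e^{2\mu t}\big(\|\dot u\|^2+\|u-\bar x\|^2\big)\le CF(T),\qquad e^{2\mu t}u_i^2\le CF(T)\,\varepsilon^{2(\nu_i-\mu)/\lambda}.\tag{13}$$
Equation (2) gives
$$e^{\lambda t}\langle\nabla\varphi(u),u-\bar x\rangle=e^{2\mu t}\big(\|\dot u\|^2+(2\mu-\alpha)\langle\dot u,u-\bar x\rangle\big)-\frac d{dt}\big(e^{2\mu t}\langle\dot u,u-\bar x\rangle\big).$$
By (13), its integral over $[T,t]$ is at most $CF(T)$ for $t\le T+1$. By (7), the first term of (9) therefore has integral at most $C\varepsilon^\sigma F(T)$.

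The second term of (9) is nonpositive by (8). The third involves only the indices with $\nu_i>\mu$. Let $\delta>0$ be the minimum of $\sigma$ and the numbers $2(\nu_i-\mu)/\lambda$ for these indices. Using (13) and (12), we obtain
$$G(t)\le\big(1+C_1h(T)^\delta\big)G(T)\qquad(T\le t\le T+1).\tag{14}$$

Decrease $\varepsilon_0$ so that $1+C_1\varepsilon_0^\delta\le e^{\lambda/2}$. Iterating (14) gives $G(T+k)\le e^{\lambda k/2}G(T)$, and hence $h(T+k)\le Ce^{-\lambda k/2}h(T)$ by (12). Therefore
$$\prod_{k\ge0}\big(1+C_1h(T+k)^\delta\big)\le1+Ch(T)^\delta.$$
Iterating (14) once more, we conclude that
$$h(T)\le\varepsilon_0\quad\Longrightarrow\quad\mathcal E(t)\le\mathcal E(T)+C_2\,h(T)^\delta F(T)\quad\text{for all }t\ge T.\tag{15}$$

*Step 4: items (i) and (ii).* By Step 1, there is one time $T_1$ such that $h(T_1)\le\varepsilon_0$ for all solutions starting in a given bounded set. By (15) and (12), $F$ is uniformly bounded along these solutions. This is (i).

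Suppose that $\lambda_w<\lambda_d$, so that $\nu_1>\mu$, and fix a closed ball $B$ of radius $\rho$. By (i), the error terms in (11) and (15) decay exponentially. Thus, for some $C,c>0$ and all solutions starting in $B$,
$$e^{\lambda t}W(t)\le e^{\lambda T}W(T)+Ce^{-cT}\qquad(t\ge T\ge T_1).\tag{16}$$
In particular, $e^{\lambda t}W(t)$ converges.

Since $w(\varepsilon)=O(\varepsilon^\theta)$, Theorem 2.1 gives, for each large integer $j$, a solution $u^j$ starting in $B$ whose energy satisfies
$$e^{\lambda j}W^j(j)\ge c_0:=c_\varphi\,\rho^{4/(1+2\theta)}.$$
By (16), $e^{\lambda T}W^j(T)\ge c_0-Ce^{-cT}$ for $T_1\le T\le j$. A subsequence of $(u^j)$ converges to a solution $u$ satisfying this inequality for every $T\ge T_1$. Its limit $\lim e^{\lambda t}W(t)$ is at least $c_0$.

Finally, $\lambda<p+2\alpha$ because $\theta>0$. If $\varphi(u(t))$ were $o(e^{-\lambda t})$, then (4) would give $W(t)=o(e^{-\lambda t})$, a contradiction. This proves (ii).

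*Step 5: item (iii).* Now $0<\kappa<1/2$ and $\mu=\lambda\kappa>0$. By (8), $\nu_i(\alpha-\nu_i)\ge\mu^2$ for every $i$.

Let $\eta\in\,]0,1[$ and $\varepsilon=\eta e^{-\lambda T}$, with $T$ large. Choose $x\in K_\varepsilon$ with $c_1\varepsilon^\kappa\le\|x\|\le C\varepsilon^\kappa$, where $c_1,C>0$ depend only on $\varphi$. Take a solution with
$$u(T)=x,\qquad\dot u(T)=-\lambda\Theta x.$$
Then $z_i(T)=0$ for all $i$, so
$$\mathcal E(T)\le\eta-\tfrac12\mu^2c_1^2\eta^{2\kappa}.$$
Since $2\kappa<1$, we can fix $\eta$ so that the right side is a negative number $-2c_2$. The quantity $F(T)$ is bounded independently of $T$, and $h(T)=e^{-\lambda T}F(T)$. For $T$ large enough,
$$h(T)<\varepsilon_0,\qquad\mathcal E(T)+C_2h(T)^\delta F(T)<-c_2.\tag{17}$$

By (15), any solution satisfying (17) has $\mathcal E(t)<-c_2$ for all $t\ge T$. The definition of $\mathcal E$ then forces $\|u(t)\|\ge ce^{-\mu t}$ for some $c>0$. On the other hand,
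$$\|u(t)\|\le d\big(\varphi(u(t))\big)\le C\varphi(u(t))^\kappa.$$
Hence $\varphi(u(t))\ge c'e^{-\lambda t}$ with $c'>0$, and (i) gives the reverse bound. When $\nabla\varphi$ is locally Lipschitz, (17) is an open condition on the initial data. ∎

Open sets of slow solutions, as in (iii), are known for autonomous damped equations with a degenerate potential, see [9].

**Remark 2.** Comparing volumes does not give (ii). For smooth $\varphi$, the flow of (2) multiplies phase volume by $e^{-n\alpha t}$, and $\operatorname{vol}K_\varepsilon\asymp\varepsilon^{\theta_1+\dots+\theta_n}$. This yields a lower bound with $\theta$ replaced by the mean of the $\theta_i$, which is strictly weaker whenever $\kappa<\theta$. Non-squeezing detects the thinnest direction alone.

**Remark 3.** We do not know whether the limit in (ii) is positive for almost every initial datum. If the minimizer is not unique and $\lambda_d\le\lambda_w$, we claim only the upper bound (i).

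**Corollary 3.2 (Nesterov's equation).** *Let $a>0$. In each of the following cases, every solution of (1) satisfies $\varphi(x(s))=O(s^{-\lambda})$, and some solution does not satisfy $\varphi(x(s))=o(s^{-\lambda})$.*

*(i) The function $\varphi$ is subanalytic with a unique minimizer, and*
$$\lambda=\min\Big\{\frac{2a}{1+2\theta},\ \frac2{(1-2\kappa)_+}\Big\}.$$

*(ii) The function $\varphi$ is a nonconstant convex polynomial, with $\operatorname{Argmin}\varphi$ nonempty and possibly unbounded, and*
$$\lambda=\min\Big\{\frac{2am}{m+2},\ \frac{2M}{M-2}\Big\}.$$
*Here $m$ and $M$ are the least and the greatest finite orders of vanishing of $\varphi$ at $0$ along lines through $0$. The second term is $+\infty$ if $M=2$.*

**Proof.** The function $u(t)=x(e^t)$ solves (2) with $\alpha=a-1$ and $\beta(t)=e^{2t}$, and conversely. So (i) follows from Theorem 3.1.

For (ii), a polynomial vanishing on a segment vanishes on the whole line, so $S=\operatorname{Argmin}\varphi$ is a subspace. By convexity, $\varphi$ is invariant under translations by $S$. Projecting (1) onto $S^\perp$, we may assume that $S=\{0\}$.

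Norms on the polynomials of bounded degree in one variable are equivalent. Thus there is $C\ge1$ such that, for every $x$,
$$\varphi(-x)\le C\max_{0\le r\le1}\varphi(rx)=C\varphi(x).$$
By convexity, $-C^{-1}K_\varepsilon\subset K_\varepsilon$. For small $\varepsilon$, the convex sets $D_\varepsilon^{-1}K_\varepsilon$ of Lemma 5.2 contain a fixed ball, and this inclusion shows that they contain a fixed ball centered at $0$. They are also uniformly bounded. Hence, for a unit vector $e$,
$$\max\{r:re\in K_\varepsilon\}\asymp\|D_\varepsilon^{-1}e\|^{-1}\asymp\varepsilon^{\theta_j},$$
where $j$ is the index of the last nonzero coordinate of $e$. The order of vanishing along $e$ is therefore $1/\theta_j$. So $m=1/\theta$ and $M=1/\kappa$, and (i) applies. ∎

**Remark 4.** For $\varphi(x,y)=(x^4+y^2)^2$, the exact exponent is $\min\{4a/3,\,8/3\}$. The upper bounds quoted in the introduction reach it only for $a\le3/2$ and for $a\ge3$. For $\varphi(x)=(x_+)^2+(x_-)^4$, those bounds give no exponent above $\min\{a,2\}$. The exact exponent is $\min\{4a/3,\,4\}$, which is larger for every $a>0$.

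## 4 Discretization of the system

In this section $\alpha>0$. We replace the first two terms of (2) by $u_{k+1}-2u_k+u_{k-1}+\alpha(u_{k+1}-u_k)$, as in [6]. The outcome depends on where the gradient is evaluated.

### 4.1 The explicit algorithm

Evaluation at $u_k$ gives Polyak's method
$$u_{k+1}=u_k+\omega_k(u_k-u_{k-1})-\tau_k\nabla\varphi(u_k),\qquad k\ge1,\tag{18}$$
with $\omega_k=1/(1+\alpha)$ and $\tau_k=\beta_k/(1+\alpha)$. We allow arbitrary prescribed sequences $\omega_k>0$ and $\tau_k\in\mathbb R$.

**Theorem 4.1 (Discrete speed limit).** *For every closed ball $B\subset H\times H$ of radius $\rho$ and every $k\ge1$, there is $(u_0,u_1)\in B$ such that the iterates of (18) satisfy*
$$w\big(\max\{\varphi(u_k),\varphi(u_{k+1})\}\big)^2\ge2\rho^2\,\omega_1\cdots\omega_k.$$

**Proof.** Let $\Psi(u_0,u_1)=(u_k,u_{k+1})$ and $\Omega=\omega_1\cdots\omega_k$. Let $\varepsilon$ be the maximum over $B$ of $\max\{\varphi(u_k),\varphi(u_{k+1})\}$. Choose $e,c$ as in the proof of Theorem 2.1, and take $\ell>w(\varepsilon)/2$. Then
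$$\Psi(B)\subset\{(x,y):|\langle x,e\rangle-c|<\ell,\ |\langle y,e\rangle-c|<\ell\}.$$
By compactness, this inclusion persists when $\varphi$ is replaced by a sufficiently close mollification.

For a smooth potential, the $j$-th step is the diffeomorphism
$$(x,y)\mapsto\big(y,\ (1+\omega_j)y-\omega_jx-\tau_j\nabla\varphi(y)\big).$$
Since the Hessian is symmetric, this map multiplies $\sum_i dx_i\wedge dy_i$ by $\omega_j$. So $\Omega^{-1/2}\Psi$ is symplectic, and Lemma 5.1 gives $\rho^2\le2\ell^2/\Omega$. Let $\ell$ decrease to $w(\varepsilon)/2$. ∎

Thus, if $\omega_k=1/(1+\alpha)$ and $w(\varepsilon)=O(\varepsilon^\theta)$ with $\theta>0$, no prescribed sequence $(\beta_k)$ achieves $\varphi(u_k)=o\big((1+\alpha)^{-k/(2\theta)}\big)$ uniformly on a ball of initial data.

### 4.2 The proximal algorithm

Evaluation at $u_{k+1}$ gives the algorithm of [6]:
$$y_k=u_k+\frac{u_k-u_{k-1}}{1+\alpha},\qquad u_{k+1}=\operatorname{prox}_{\frac{\beta_k}{1+\alpha}\varphi}(y_k).\tag{19}$$
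Here the width imposes no such limit. The following elementary estimate is in the spirit of the superlinear convergence of the proximal point method [14].

**Proposition 4.2.** *Let $\beta_k=q^k$ with $q>1$, and suppose that $d(\varepsilon)=O(\varepsilon^\kappa)$ with $\kappa>0$. If $\kappa<1/2$, the iterates of (19) satisfy $\varphi(u_k)=O(q^{-k/(1-2\kappa)})$. If $\kappa\ge1/2$, the values decay faster than every geometric sequence.*

**Proof.** The second assertion follows from the first, applied with exponents tending to $1/2$ from below. Assume $\kappa<1/2$ and put $v_k=u_k-u_{k-1}$. By convexity,
$$\beta_k\big(\varphi(u_{k+1})-\varphi(u_k)\big)\le\langle v_k-(1+\alpha)v_{k+1},v_{k+1}\rangle\le\tfrac12\big(\|v_k\|^2-\|v_{k+1}\|^2\big).$$
Hence $\varphi(u_k)+\|v_k\|^2/(2\beta_k)$ is nonincreasing. The iterates stay in a compact sublevel set, on which $\|x\|\le C\varphi(x)^\kappa$.

Comparing $u_{k+1}$ with $0$ in the proximal problem gives
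$$\varphi(u_{k+1})\le\frac{1+\alpha}{2\beta_k}\|y_k\|^2\le Cq^{-k}\max\{\varphi(u_k),\varphi(u_{k-1})\}^{2\kappa}.$$
So $a_k=q^{k/(1-2\kappa)}\varphi(u_k)$ satisfies $a_{k+1}\le C'\max\{a_k,a_{k-1}\}^{2\kappa}$. Since $2\kappa<1$, this sequence is bounded. ∎

## 5 Auxiliary results

Gromov's non-squeezing theorem [10] states the following. If an open ball of radius $\rho$ in $\mathbb R^{2n}$ admits a smooth embedding into $\{x_1^2+y_1^2<R^2\}$ preserving $\sum_i dx_i\wedge dy_i$, then $\rho\le R$.

**Lemma 5.1.** *Let $e$ be a unit vector and $c,c'\in\mathbb R$. If a smooth symplectic embedding maps an open ball of radius $\rho$ into*
$$\{(x,y):|\langle x,e\rangle-c|<\ell_1,\ |\langle y,e\rangle-c'|<\ell_2\},$$
*then $\rho^2\le2\ell_1\ell_2$.*

**Proof.** Use an orthonormal basis beginning with $e$, translate so that $c=c'=0$, and apply $(x_1,y_1)\mapsto(rx_1,y_1/r)$ with $r^2=\ell_2/\ell_1$. These operations are symplectic, and they send the given set into $\{x_1^2+y_1^2<2\ell_1\ell_2\}$. ∎

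We next use two standard facts, see [7]. First, the globally subanalytic sets, called *definable* below, include the bounded subanalytic sets and are stable under first-order definitions. Second, a definable function on $]0,1]$ either vanishes near $0$ or is equivalent at $0$ to $c\varepsilon^r$, with $c\ne0$ and $r\in\mathbb Q$.

For smooth convex functions of finite type, the scaling in the next lemma goes back to Schulz [15]. In the present setting, $0$ may lie on the boundary of the limit set.

**Lemma 5.2 (Shape of the sublevel sets).** *Assume $(H_\varphi)$. There are an orthonormal basis, rational numbers $0\le\theta_1\le\dots\le\theta_n\le1$, a number $\sigma>0$, and a compact convex set $L$ with nonempty interior, with the following property. For $D_\varepsilon=\operatorname{diag}(\varepsilon^{\theta_i})$, the Hausdorff distance from $L_\varepsilon=D_\varepsilon^{-1}K_\varepsilon$ to $L$ is $O(\varepsilon^{2\sigma})$ as $\varepsilon\to0$. Moreover, $w(\varepsilon)\asymp\varepsilon^{\theta_n}$, $d(\varepsilon)\asymp\varepsilon^{\theta_1}$, and $\theta_n>0$.*

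**Proof.** The restriction of $\varphi$ to a closed ball containing $K_1$ is definable. For $0<\varepsilon\le1$, the function
$$N_\varepsilon(e)=\max_{x\in K_\varepsilon}|\langle x,e\rangle|$$
is a norm in $e$. Since $\varepsilon K_1\subset K_\varepsilon\subset K_1$, we have $\varepsilon N_1\le N_\varepsilon\le N_1$. Thus, for each $e\ne0$, $N_\varepsilon(e)\asymp\varepsilon^{\vartheta(e)}$ with $\vartheta(e)\in[0,1]\cap\mathbb Q$.

By the triangle inequality, the sets $V_r=\{e\neq0:\vartheta(e)\ge r\}\cup\{0\}$ are nested subspaces. Hence $\vartheta$ takes finitely many values. Choose an orthonormal basis $(e_i)$ adapted to these subspaces, so that $\theta_i=\vartheta(e_i)$ is nondecreasing and $V_r=\operatorname{span}\{e_i:\theta_i\ge r\}$. Every eigenvector $e$ of $\Theta=\operatorname{diag}(\theta_i)$ with eigenvalue $r$ then has $\vartheta(e)=r$.

The convex sets $L_\varepsilon$ are uniformly bounded and contain $0$. Their support functions are definable in $\varepsilon$, so they converge pointwise as $\varepsilon\to0$. Being uniformly Lipschitz, they converge uniformly on the unit sphere to the support function of a compact convex set $L\ni0$. This limit is definable. So the Hausdorff distance from $L_\varepsilon$ to $L$ is a definable function tending to $0$, and it is $O(\varepsilon^{2\sigma})$ for some $\sigma>0$.

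The inclusion $K_{\varepsilon/2}\subset K_\varepsilon$ gives $D_{1/2}L\subset L$. As $D_{1/2}$ is symmetric, it leaves $L^\perp$ invariant. If $L^\perp\ne\{0\}$, this subspace contains an eigenvector $e$ of $\Theta$, say with eigenvalue $r$. Then
$$\varepsilon^{-r}N_\varepsilon(e)=\max_{y\in L_\varepsilon}|\langle y,e\rangle|\longrightarrow0,$$
contrary to $\vartheta(e)=r$. Therefore $L$ spans $H$. Being convex and containing $0$, it has nonempty interior.

Convergence of the support functions now gives $b\in H$ and $r_0,R_0>0$ such that, for small $\varepsilon$,
$$\overline B(b,r_0)\subset L_\varepsilon\subset\overline B(0,R_0).\tag{20}$$
Applying $D_\varepsilon$ yields the estimates on $w$ and $d$. Finally, $\theta_n=0$ would imply $L=\operatorname{Argmin}\varphi$, which has empty interior. ∎

**Lemma 5.3 (Approximate Euler inequality).** *Under $(H_\varphi)$, the estimates (7) hold for all sufficiently small $\varepsilon>0$ and all $x\in K_\varepsilon$.*

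**Proof.** The bound on $x_i$ follows from (20). Put $g=\nabla\varphi(x)$ and $\eta=\varphi(x)\le\varepsilon$. If $\eta=0$, then $g=0$ and the second estimate is immediate.

Otherwise let $\tau=\eta^\sigma$, which is at most $1/2$ for small $\varepsilon$, and let $y=D_\eta^{-1}x\in L_\eta$. By Lemma 5.2, there is $y'\in L_{(1-\tau)\eta}$ with $\|y'-y\|\le C\tau^2$. The point $x'=D_{(1-\tau)\eta}\,y'$ satisfies $\varphi(x')\le(1-\tau)\eta$. Since $D_{1-\tau}=I-\tau\Theta+O(\tau^2)$ and $y$ is bounded,
$$x'=x-\tau\Theta x+D_\eta\zeta,\qquad\|\zeta\|\le C\tau^2.$$
By convexity,
$$\tau\eta\le\varphi(x)-\varphi(x')\le\langle g,x-x'\rangle\le\tau\langle g,\Theta x\rangle+C\tau^2\|D_\eta g\|.$$
Dividing by $\tau$ and using $\eta\le\varepsilon$, we get
$$\varphi(x)-\langle g,\Theta x\rangle\le C\varepsilon^\sigma\|D_\varepsilon g\|.\tag{21}$$

For every unit vector $\xi$, (20) and convexity give
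$$\varepsilon\ge\varphi\big(D_\varepsilon(b+r_0\xi)\big)\ge\langle g,D_\varepsilon b-x\rangle+r_0\langle D_\varepsilon g,\xi\rangle.$$
Thus $r_0\|D_\varepsilon g\|\le\varepsilon+\langle g,x-D_\varepsilon b\rangle$. Substituting this in (21) completes the proof. ∎
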